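# Limits of Efficient Controls for Finitely Convergent Sequential Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Herman proposed speeding up a cyclic feasibility algorithm by temporarily dropping the constraints that are found to be satisfied. We establish limits on both aims of this transformation, retaining finite convergence and gaining speed.

First, the transformation can destroy finite convergence, even when that holds under every almost cyclic control. For modified subgradient projections with parameters $\varepsilon_k$ decreasing to zero, the transformed algorithm is finitely convergent on all problems satisfying the Slater condition if, and only if, $\liminf \log(1/\varepsilon_k)/\sqrt k=0$. For the cyclic algorithm, $\log(1/\varepsilon_k)=o(k)$ is known to suffice.

Second, there are systems of eleven hyperslabs, of condition at most $\kappa$, that ART3 solves in a bounded number of steps in every ordering, while its transformed version needs order $\kappa^4$ steps in some ordering. With six hyperslabs, order $\kappa^2$ can be forced in every ordering. For a fixed number of constraints, the exponent 4 is the largest possible.

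Third, consider any control rule that sees only the iterates and, on a suitably padded conic problem, omits a check that ART3 makes of a redundant constraint. On other problems such a rule is, with probability bounded away from zero, slower than ART3 by a factor of order $\kappa^2$.

**Categories and Subject Descriptors:** G.1.0 [NUMERICAL ANALYSIS]; G.4 [MATHEMATICAL SOFTWARE]

**General Terms:** Algorithms; Performance; Theory

**Additional Key Words and Phrases:** ART3; control sequence; finite convergence; lower bound; subgradient projections

## 1. INTRODUCTION

Throughout, $B(z,r)$ is the closed Euclidean ball with center $z$ and radius $r$. The letters $c$ and $C$ stand for positive constants that may change from one statement to another.

Our setting is that of [Chen and Herman 2010]. A *problem* $G$ consists of $M$ constraints $g(x)\le0$ on $\mathbb R^N$. At step $k$, a *sequential algorithm* checks one constraint $g^k$ at the iterate $x^k$. If the constraint is satisfied, then $x^{k+1}=x^k$. Otherwise the algorithm makes a *correction*. A feasible iterate is therefore never changed, and the algorithm is *finitely convergent* if each of its execution paths reaches one.

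The control sequence $(g^k)$ is *repetitive* if it contains each constraint infinitely often. It is *almost cyclic* if, for some $b$, any $b$ consecutive terms contain all the constraints.

Fix a way of making corrections and an *ordering* of the constraints. Chen and Herman consider four algorithms.

- The cyclic algorithm $A$ goes through the ordering again and again.
- The algorithm $A^+$ works in *rounds*. A round starts with the full ordered list and consists of *passes*, each of which checks every constraint of the current list once. A constraint found satisfied is dropped from the list. The round ends when the list is empty.
- The algorithm $A^{++}(i_0)$, where $i_0>M$, does the same, but cuts a round off after $i_0+1$ steps. We regard $A^+$ as $A^{++}(\infty)$.
- The algorithm $A^0$ permits every control sequence.

Their Theorem 4.3 says that, on a problem set closed under taking nonempty subsets, $A^+$ is finitely convergent if $A^0$ is so under repetitive control. Their Theorem 4.6 assumes this only for almost cyclic control, but its conclusion concerns $A^{++}(i_0)$ with finite $i_0$. For the algorithm ART3 they measured speedup ratios between 1.4 and 1.6 in an imaging application.

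This leaves two questions. Is the cutoff $i_0$ needed, or is it an artifact of the proof? And what can be guaranteed about speed? Section 3 shows that the cutoff is needed, and finds exactly when it is needed for one of their two examples. Section 4 shows that a risk of unbounded slowdown comes with skipping checks in general. Section 5 determines the extreme speedup ratios of the two transformations for ART3, for fixed $M\ge 11$ and $N\ge 10$ and up to logarithmic factors.

## 2. THE TWO ALGORITHMS

### 2.1 MCSP and Its Parameters

The problem set $\mathbb G_B$ consists of the finite sets of convex functions $g:\mathbb R^N\to\mathbb R$ that are all negative at some common point (the Slater condition). The modified cyclic subgradient projection method (MCSP) of [De Pierro and Iusem 1988] uses the correction

$$x^{k+1}=x^k-\alpha_k\frac{g^k(x^k)+\varepsilon_k}{\|t\|^2}\,t,\qquad t\in\partial g^k(x^k). \tag{1}$$

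We always assume that $0<\liminf\alpha_k\le\limsup\alpha_k<2$ and that the $\varepsilon_k$ are positive, nonincreasing and tend to zero. The cyclic algorithm is called CMCSP.

De Pierro and Iusem obtained finite convergence under almost cyclic control when $\sum\varepsilon_k=\infty$. This is the version used by Chen and Herman, who left CMCSP$^+$ undecided. Certain repetitive controls were added in [Censor et al. 2011]. Theorem 3.1 of [Kolobov et al. 2021] shows that, under almost cyclic control, it is enough that $\varepsilon_k$ decreases more slowly than every geometric sequence.

The closest negative result is Example 5.7 of [Kolobov et al. 2020], in which finite convergence fails for a specially constructed repetitive control. In Section 3 we have no such freedom, because the control has to be generated by $A^+$ itself.

### 2.2 ART3 and the Condition of an Instance

The problem set $\mathbb G_A$ consists of the finite sets of hyperslabs $l\le\langle a,x\rangle\le u$ whose intersection has an interior point. ART3 [Herman 1975] is a relative of the reflection method of [Motzkin and Schoenberg 1954]. If the distance from $x$ to a violated hyperslab is at most its half-width, then ART3 reflects $x$ in the nearer bounding hyperplane. Otherwise it projects $x$ onto the middle hyperplane.

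These corrections give finite convergence on $\mathbb G_A$ under every repetitive control, and ART3$^+$ is finitely convergent [Herman and Chen 2008; Chen and Herman 2010, Theorems 3.1 and 4.3].

Let a correction take $x$ to $x'$, and let $y$ lie in the hyperslab. The perpendicular bisector of $x$ and $x'$ separates $x$ from the hyperslab. If $s$ is its distance from $y$, then

$$\|x-y\|^2-\|x'-y\|^2=2s\,\|x'-x\|. \tag{2}$$

In particular, the distance to a feasible point never increases. The iterates thus stay in a known ball, and we may use a half-space as shorthand for a sufficiently wide hyperslab. Its corrections are reflections.

An *instance* is a problem in $\mathbb G_A$ together with a starting point $x^0$. It has *condition at most* $\kappa$ if the feasible set contains a ball $B(z,r)$ with $\|x^0-z\|\le\kappa r$. Given an instance and an ordering, $T$ and $T_{i_0}$ denote the numbers of steps after which ART3 and ART3$^{++}(i_0)$, respectively, first reach a feasible point.

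The slowness of relaxation methods on badly conditioned problems is classical [Goffin 1982; Mandel 1984]. A gap between cyclic and randomized projections is proved in [Sun and Ye 2016]. These works do not address the dropping of satisfied constraints.

We use two familiar planar configurations as building blocks; for the first, compare Remark 2.2 of [Athreya et al. 2018]. The *wedge* consists of the two half-planes

$$h\sin(\pi/64)\pm t\cos(\pi/64)\ge0$$

in the variables $(t,h)$.

**LEMMA 2.1.** *Start at $(0,-\rho)$ with $\rho>0$, where both wedge constraints are violated. Under any control, the corrections alternate between them. After $j\le32$ corrections the iterate is $(\pm\rho\sin(j\pi/32),-\rho\cos(j\pi/32))$, and it is feasible only for $j=32$.*

PROOF. Let $\varphi$ be the angle from the positive $h$-axis. If $\pi/32\le|\varphi|\le31\pi/32$, then exactly one constraint is violated. Its reflection reverses the sign of $\varphi$ and reduces $|\varphi|$ by $\pi/32$. At $|\varphi|=\pi$, either reflection reduces $|\varphi|$ by that amount. ∎

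For $0<r\le1/8$, the *slow pair* $P(r)$ consists of two strips of half-width $r$. Their middle lines pass through the origin in the directions $(1,0)$ and $(\cos\varphi,\sin\varphi)$, where $\varphi=\arcsin 4r$. Both strips contain $B(0,r)$.

**LEMMA 2.2.** *Start at $(1,0)$, under any control. As long as at most $1/(25r^2)$ corrections have been made, the iterate is infeasible for $P(r)$ and has a positive first coordinate.*

PROOF. Suppose that the first $j\le1/(25r^2)$ corrections are projections. The iterate is then $\cos^j\varphi$ times one of the two direction vectors, and $\cos^{2j}\varphi\ge1-16r^2j>1/4$. Its distance from the other middle line is $4r\cos^j\varphi>2r$. So it is infeasible, and the next correction is again a projection. ∎

## 3. LOSING FINITE CONVERGENCE

A round of CMCSP$^+$ can spend about $\log(1/\varepsilon_k)$ steps on solving a subsystem accurately, while gaining only a constant factor on the whole system. This is the source of the square root in Theorem 3.2.

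We start with an estimate for arbitrary controls. Its method, measuring distances to shrunken feasible sets, follows [De Pierro and Iusem 1988; Kolobov et al. 2021].

**LEMMA 3.1.** *Consider a run of (1) on $G\in\mathbb G_B$ that never becomes feasible, and fix $b\ge1$. There are $k_0$ and $C$ with the following property. Let $H\subseteq G$, and let a stretch of consecutive steps between $k_0$ and $k$ check only constraints in $H$. Then it contains at most*

$$n_k=C\log(1/\varepsilon_k)$$

*disjoint blocks, of at most $b$ consecutive steps each, that check all of $H$ and make a correction.*

PROOF. Choose $z$ and $0<\hat\varepsilon\le1/2$ with $g(z)\le-2\hat\varepsilon$ for all $g\in G$. Choose $k_0$ and $0<\delta\le1$ such that $\varepsilon_j\le\hat\varepsilon$ and $\delta\le\alpha_j\le2-\delta$ for $j\ge k_0$. For these $j$, the sets

$$Q_j=\{y\mid g(y)\le-\varepsilon_j\text{ for all }g\in H\}$$

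increase with $j$ and contain $z$. Let $d_j$ be the distance from $x^j$ to $Q_j$. If $g^j\in H$ and $y\in Q_j$, then (1) and the subgradient inequality give

$$\|x^{j+1}-y\|^2\le\|x^j-y\|^2-\tfrac\delta2\|x^{j+1}-x^j\|^2. \tag{3}$$

Thus $d_j$ is nonincreasing along the stretch. Taking $H=G$ and $y=z$ shows that the iterates from $k_0$ on lie in $B(z,R)$, where $R=\|x^{k_0}-z\|$. For any $H$, so do their nearest points in $Q_j$. Let $L$ bound the norms of the subgradients of all $g\in G$ on this ball.

Consider a block. Let its first correction be at step $j$, and let $\lambda$ be the total length of its corrections. A correction at step $i$ has length at least $\delta(g^i(x^i)+\varepsilon_i)/L$. Hence $\varepsilon_j\le L\lambda/\delta$, and every $g\in H$ has value at most $L\lambda/\delta$ when it is checked. By Lipschitz continuity,

$$v:=\max_{g\in H}g(x^j)+\varepsilon_j\le3L\lambda/\delta .$$

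By convexity, $(\hat\varepsilon x^j+vz)/(\hat\varepsilon+v)\in Q_j$. Therefore $d_j\le vR/\hat\varepsilon\le3LR\lambda/(\delta\hat\varepsilon)$.

By (3), the block reduces the squared distance by at least $\delta\lambda^2/(2b)$. So it multiplies the distance by at most some $q\in(0,1)$ that depends neither on the block nor on $H$.

On the other hand, $d_j\ge\varepsilon_j/L$, because $x^j$ violates a constraint of $H$. If there are $n$ blocks, it follows that $\varepsilon_k/L\le q^{n-1}R$. Since $\varepsilon_k\le1/2$, this gives the claim. ∎

**THEOREM 3.2.** *Fix the sequence $(\varepsilon_k)$. CMCSP$^+$ reaches a feasible point for all $G\in\mathbb G_B$ and all choices of starting point, ordering, $(\alpha_k)$ and subgradients if, and only if,*

$$\liminf_{k\to\infty}\frac{\log(1/\varepsilon_k)}{\sqrt k}=0. \tag{4}$$

*If (4) fails, then there is a counterexample with three linear inequalities in $\mathbb R^3$ and $\alpha_k=1$. It works for two of the six orderings and for a set of starting points with nonempty interior.*

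PROOF. *Sufficiency.* Suppose that a run never becomes feasible, and apply Lemma 3.1 with $b=M$. The first pass of every round checks all of $G$ and makes a correction. Hence the steps between $k_0$ and $k$ meet at most $n_k+2$ rounds.

Within a round, the list at the start of a pass takes at most $M$ values. The passes that start with a given list $H$ are consecutive, and all of them except possibly the last make a correction. So the steps between $k_0$ and $k$ meet at most $n_k+2$ of them. Altogether,

$$k-k_0\le M^2(n_k+2)^2\qquad\text{for all }k>k_0,$$

which is incompatible with (4).

*Necessity.* If (4) fails, then there are $0<\gamma\le1$ and $\eta_1>0$ such that

$$\varepsilon_k\le\eta_1\,2^{-4\sqrt{\gamma k}}\qquad\text{for all }k. \tag{5}$$

Put $\rho=2^{-\gamma}$ and define $\mu>0$ by $\mu^2/(1-\mu^2)=\rho$. Then $1/2<\mu<1/\sqrt2$. The constraints are $s_i(x):=\langle a_i,x\rangle\ge0$, where

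$$a_1=(1,0,0),\qquad a_2=(0,1,0),\qquad a_3=\bigl(-\mu,-\mu,\sqrt{1-2\mu^2}\bigr).$$

These unit vectors are linearly independent, so the Slater condition holds. We use either ordering in which constraint 3 is last. A correction for constraint $i$ at step $k$ adds a positive multiple of $a_i$, makes $s_i=\varepsilon_k$, and does not increase the other two values.

We first examine one round. Suppose that it starts at step $k$ with

$$s_1=-V,\qquad s_2,s_3\in[0,\eta],\qquad\varepsilon_k\le\eta,\qquad V>4\eta. \tag{6}$$

Constraint 2 is checked before constraint 3, and $a_1\perp a_2$. So constraint 2 is dropped at its first check.

The other checks alternate between constraints 1 and 3. Let $v_0=V,v_1,\ldots$ be the values of $-s_1$ or $-s_3$ that they find. While these are positive, we have $v_{i+1}\ge\mu v_i-\eta$, and so

$$v_i\ge\mu^iV-\frac{\eta}{1-\mu}>2^{-i}V-4\eta .$$

The round therefore has at least $\log_2(V/(4\eta))$ steps. Also $v_1\ge\mu V-\eta>0$, so both constraints are corrected.

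If one of them is later found satisfied, then the other has just been corrected and is dropped at the next step. The round then ends with $s_1,s_3\in[0,\varepsilon_k]$. Write its total displacement as $\lambda_1a_1+\lambda_3a_3$. The changes of $s_1$ and $s_3$ give

$$\lambda_1-\mu\lambda_3\ge V,\qquad\lambda_3-\mu\lambda_1\ge-\eta,$$

whence $(1-\mu^2)\lambda_3\ge\mu V-\eta$. At the end of the round, therefore,

$$s_2\le\eta-\mu\lambda_3\le-\rho V+3\eta. \tag{7}$$

The same analysis applies with the roles of 1 and 2 exchanged.

Now put

$$\eta_j=\eta_1\,2^{-4\gamma(j-1)},\qquad K=\frac{3}{\rho-\rho^2}\ge12,$$

and start at any point with $s_1\le-K\eta_0$ and $s_2,s_3\in[0,\eta_0]$. If some round never ends, then there are infinitely many corrections and we are done.

Otherwise, number the rounds from 0. We claim that round $j$ starts at a step $k_j\ge\gamma j^2$ in the situation (6), up to exchanging 1 and 2, with

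$$\eta=\eta_j,\qquad V\ge K2^{2\gamma j}\eta_j .$$

This holds for $j=0$. Assume it for $j$. Round $j$ has at least $\log_2(K/4)+2\gamma j\ge\gamma(2j+1)$ steps, so $k_{j+1}\ge\gamma(j+1)^2$. By (5), $\varepsilon_{k_j}\le\eta_{j+1}$, which bounds both $\varepsilon_{k_{j+1}}$ and the two nonnegative values at the end of the round. By (7), the new violation is at least

$$(\rho-3/K)V=\rho^2V\ge K2^{2\gamma(j+1)}\eta_{j+1}.$$

This proves the claim. Thus every round starts at an infeasible point. ∎

**COROLLARY 3.3.** *In Theorem 4.3 of [Chen and Herman 2010], "repetitive" cannot be replaced by "almost cyclic." Thus the cutoff cannot be removed from their Theorem 4.6.*

PROOF. Let $A$ be CMCSP with $\alpha_k=1$ and $\varepsilon_k=\exp(-k^\tau)$, where $1/2\le\tau<1$. With the tails of these sequences as auxiliary states, $A$ is a cyclic sequential algorithm in their sense on the closed problem set $\mathbb G_B$.

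The algorithm $A^0$ is finitely convergent under almost cyclic control. This is the result of [Kolobov et al. 2021] quoted above. It also follows from Lemma 3.1, since a run that never became feasible would give $k-k_0\le b(n_k+1)=o(k)$. By Theorem 3.2, $A^+$ is not finitely convergent. ∎

A random ordering does not remove the difficulty. Take $m$ copies of the example in disjoint sets of variables. The proof uses only lower bounds on the step numbers, so it applies to any copy whose third constraint comes after its other two. For a uniformly random ordering, such a copy exists with probability $1-(2/3)^m$.

On the positive side, (5) implies $\sum\varepsilon_k<\infty$. So no cutoff is needed for the divergent series considered by Chen and Herman, nor for $\varepsilon_k=(k+1)^{-2}$, which also satisfies (4).

## 4. A BASIC OBSTACLE TO IMPROVING EFFICIENCY

From now on the corrections are those of ART3. One might hope for a transformation that saves checks where it can and is never much slower than the cyclic algorithm. We rule this out for a broad class of transformations.

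Number the constraints $1,\ldots,M$. A *control rule* chooses the number of the next constraint from its earlier choices, the iterates so far and, possibly, random bits. It thus learns the outcome of each check, but not the margin by which a constraint is satisfied. ART3, ART3$^+$ and ART3$^{++}(i_0)$, with the ordering $1,\ldots,M$, are control rules.

A *padded cone* is an instance in variables $(y,w,u)\in\mathbb R^{N-3}\times\mathbb R\times\mathbb R^2$ with the following properties.

1. The starting point is $(y^0,0,0)$, with $\|y^0\|=1$.
2. There are $m\ge4$ *idle* constraints, which hold on the whole unit ball.
3. The other constraints are half-spaces $\langle a,y\rangle\ge0$ with a common interior point.

All iterates have the form $(y,0,0)$ with $\|y\|=1$, so every check of an idle constraint is wasted.

We say that a rule *skips* on a padded cone if the following has positive probability: the rule reaches a feasible point, and there are an idle constraint $g$ and an infeasible point such that ART3 checks $g$ at that point but the rule does not.

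By (2), ART3 never returns to a point that it has left. A rule that does not skip therefore almost surely takes at least $m\lfloor T/M\rfloor$ steps. It gains almost nothing on long runs in which most constraints are idle.

**THEOREM 4.1.** *Suppose that a control rule skips on some padded cone. Then there are $c$ and $C$ such that, for every $\kappa\ge C$, there are two instances with the same $M$ and $N$, of condition at most $\kappa$, with these properties.*

*(i) On the first, $T\le C$, while with probability at least $c$ the rule needs at least $c\kappa^2$ steps.*

*(ii) On the second, $T\ge c\kappa^2$, while with probability at least $c$ the rule needs at most $C$ steps.*

PROOF. There are countably many finite sequences of choices. So we can fix one of positive probability that ends on first reaching a feasible point $(y^*,0,0)$, and that omits the check by ART3 of an idle constraint $g$ at an infeasible point $(p,0,0)$. Call it the *history*.

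The history and the run of ART3 visit finitely many unit vectors $y$. Choose $\beta\in(0,1)$ larger than the inner product of any two distinct ones.

(i) Put $\lambda=2(1-\beta)/3$. Replace $g$ and a second idle constraint by, respectively,

$$D:\ \langle p,y\rangle-w\le\beta,\qquad K:\ \langle y^*,y\rangle-w-u_1\le\beta .$$

Replace two more idle constraints by the slow pair $P(r)$ in the variable $u$, scaled by $\lambda$.

The origin is feasible, so all iterates stay in the unit ball. A point $(y,0,0)$ with a small $y$ inside the cone is interior to all the constraints, and only the strips depend on $r$. Hence the condition is $O(1/r)$. Among the points visited before the modification, $D$ cuts off only $(p,0,0)$, and $K$ cuts off only $(y^*,0,0)$.

ART3 follows its old path until it checks $D$ at $(p,0,0)$. It has not met $y^*$ before then, since $y^*$ was feasible. The reflection in $D$ makes $w=1-\beta$. Corrections for the cone and for $D$ keep $w\ge1-\beta$ and $u=0$, so $K$ and the strips are never violated. The run is therefore independent of $r$, and it reaches a feasible point. This gives $T\le C$.

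The rule repeats its history with the same probability as before, because every check in it has the same outcome. At $(y^*,0,0)$ only $K$ is violated. So the next correction, if there is one, leads to

$$y=(1-\lambda)y^*,\qquad w=\lambda,\qquad u=(\lambda,0).$$

Here the cone constraints and $D$ hold. The constraint $K$ holds as long as $u_1\ge0$, since $1-2\lambda<\beta$. By Lemma 2.2, more than $1/(25r^2)$ further corrections are needed. Take $r$ to be a suitable constant multiple of $1/\kappa$.

(ii) Replace $g$ by $\langle p,y\rangle-u_1\le\beta$, and two other idle constraints by $P(r)$ scaled by $1-\beta$. As before, the iterates stay in the unit ball and the condition is $O(1/r)$. The history is unchanged and still ends at a feasible point.

ART3, however, is reflected at $(p,0,0)$ to the point with $y=\beta p$ and $u=(1-\beta,0)$. The cone constraints preserve $\|y\|=\beta$, so the replacement of $g$ holds as long as $u_1\ge0$. Lemma 2.2 applies again. ∎

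**LEMMA 4.2.** *If $M\ge6$, $N\ge5$ and $M<i_0\le\infty$, then Theorem 4.1 applies to ART3$^{++}(i_0)$, with constants that do not depend on $i_0$.*

PROOF. Let the first two constraints be the wedge, started at $(0,-1)$, and let the others be idle. ART3 checks the idle constraints after exactly four corrections.

ART3$^{++}(i_0)$ drops them after two corrections. Its first round has at least $M+2$ steps, and so makes at least four corrections. If it makes exactly four, then the next round starts with the fifth. Hence the rule skips. For $i_0\ge M+32$ the history does not depend on $i_0$, so only finitely many sets of constants arise. ∎

## 5. THE RANGE OF THE SPEEDUP RATIO

For ART3$^+$ the slowdown can be far greater than the one in Theorem 4.1. We construct a long round, make it recur many times, and then place the construction behind a gate through which ART3 never passes.

### 5.1 One Long Round

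For $\theta>0$, consider the following four half-spaces in $v\in\mathbb R^4$, in this order:

$$v_1+\theta v_3\ge0,\quad v_1+v_2+\theta v_4\ge0,\quad -v_1+\theta v_3\ge0,\quad -v_1-v_2+\theta v_4\ge0. \tag{8}$$

**LEMMA 5.1.** *There is a $c_0>0$ such that, for all sufficiently small $\theta$, ART3 on (8) started at a positive multiple of $(-2,-1,1/\theta,-1/\theta)$ makes a correction at each of its first $\lfloor c_0\theta^{-2}\rfloor$ steps.*

PROOF. By homogeneity we may take the multiple to be 1. Use the variables $\xi=(v_1,v_2,\theta v_3,\theta v_4)$. The starting point is $\xi^0=(-2,-1,1,-1)$, and the left sides $f_1,\ldots,f_4$ of (8) do not depend on $\theta$. The four reflections are $\xi\mapsto\xi-f_i(\xi)b_i$, where

$$b_1,b_3=\frac{2(\pm1,0,\theta^2,0)}{1+\theta^2},\qquad b_2,b_4=\frac{2(\pm1,\pm1,0,\theta^2)}{2+\theta^2},$$

with the upper signs for $b_1$ and $b_2$. These formulas also make sense for $\theta=0$. Let $L_\theta$ be the result of applying the four maps in order. Substitution gives

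$$L_0\xi=(-\xi_1-2\xi_3+2\xi_4,\ -\xi_2-2\xi_3,\ \xi_3,\ \xi_4).$$

Thus $L_0^2=I$, and so $\|L_\theta^2-I\|\le C\theta^2$.

For $\theta=0$ and the starting point $\xi^0$, the first two coordinates run through

$$(-2,-1),\ (0,-1),\ (2,1),\ (0,1),\ (-2,-1),$$

and the successive values of the $f_i$ are $-1,-2,-1,-2$. By continuity, there is a neighborhood $U$ of $\xi^0$ such that, for all small $\theta$, two cycles started in $U$ find eight violations. Finally,

$$\|L_\theta^{2j}\xi^0-\xi^0\|\le\bigl((1+C\theta^2)^j-1\bigr)\|\xi^0\|,$$

so $L_\theta^{2j}\xi^0\in U$ for $j\le c_0\theta^{-2}$, provided that $c_0$ is small enough. ∎

### 5.2 Many Long Rounds

We now run (8) on a very small scale. A slightly tilted hyperslab resets it at the start of each round.

**LEMMA 5.2.** *Fix $m\ge0$. There is a $c>0$ such that, for all sufficiently small $\theta$ and for $m+110\le i_0\le\infty$, there are seven ordered constraints in $\mathbb R^7$ and a starting point with the following properties.*

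*(a) The starting point is within distance 2 of the center of a feasible ball of radius $\theta/200$.*

*(b) If $m$ constraints that are never violated are appended, then ART3$^{++}(i_0)$ makes at least $c\,\theta^{-2}\min(i_0,\theta^{-2})$ corrections.*

PROOF. Let $\sigma$ be the starting point of Lemma 5.1, scaled to have norm $\theta^3$. Run one round of ART3$^+$ on (8) from $\sigma$, stopping after $i_0-m-35$ steps if it has not ended by then. This run is finite, because (8) belongs to $\mathbb G_A$. Let $\sigma'$ be its last iterate. The reflections preserve the norm, so $\|\sigma'\|=\theta^3$.

In the variables $(t,h,s,v)\in\mathbb R^3\times\mathbb R^4$, put

$$X=(0,-\theta,1,\sigma),\qquad X'=(0,\theta,1,\sigma'),\qquad q=\frac{\langle X,X'\rangle}{\|X\|^2},\qquad a=X'-qX .$$

Then $a\perp X$ and, uniformly in $i_0$,

$$q=1-2\theta^2+O(\theta^4),\qquad a=(0,2\theta,2\theta^2,0)+O(\theta^3).$$

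The first constraint is the hyperslab $S$ of half-width $\theta/4$ with middle hyperplane $a^\perp$. It is followed by the wedge in $(t,h)$ and by (8) in $v$. The starting point is $X'$.

For (a), take the center with $(t,h,s)=(0,\theta/8,0)$ and $v=(0,0,1/100,1/100)$. Its distance from $a^\perp$ is $\theta/8+O(\theta^2)$. Its distance from each face of the wedge is $(\theta/8)\sin(\pi/64)>\theta/200$. The left sides of (8) equal $\theta/100$ there, and their normals have length at most 2. Its distance from $X'$ is less than 2 for small $\theta$.

For (b), we show that a round starting at $\rho X'$, with $1/2\le\rho\le1$, ends at $\rho qX'$.

The distance from $\rho X'$ to $a^\perp$ is $\rho\|a\|>\theta/2$. So the first step is a projection, and it leads to $\rho qX$. The rest of the first pass moves $(t,h)$ by at most $\pi\theta/16<\theta/5$, by Lemma 2.1, and moves $v$ by at most $2\theta^3$. Hence $S$ is satisfied at its second check and is dropped.

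The wedge and (8) act on disjoint variables. The wedge takes 32 corrections and two final checks, and brings $(t,h)$ to $(0,\rho q\theta)$. Thus exactly $m+36$ steps of the round are spent outside (8). All of them occur in the first 17 passes, which have at most $m+104$ steps and so precede the cutoff.

This leaves (8) an allowance of $i_0-m-35$ steps. By homogeneity, they bring $v$ from $\rho q\sigma$ to $\rho q\sigma'$. The round therefore ends at $\rho qX'$.

By Lemma 5.1, each such round makes at least $\min(i_0-m-35,\lfloor c_0\theta^{-2}\rfloor)$ corrections. Since $q^j\ge1-3\theta^2j\ge1/2$ for $j\le\theta^{-2}/6$, there are at least $\theta^{-2}/6$ such rounds. ∎

### 5.3 A Gate

A constraint that goes unchecked can accumulate a large violation, and its reflection then overshoots by the same amount. We let this overshoot move the iterate into a hard problem.

Let $G'$ consist of $M'$ hyperslabs in a variable $u$, all containing $B(0,r)$, where $r\le1/25$. Let $e$ be a unit vector. Introduce new variables $(t,h,w)$, write $\omega=2w-h$, and add the wedge in $(t,h)$ and the half-spaces

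$$D:\ \omega\ge0,\qquad K:\ \omega-\langle e,u\rangle\le3 .$$

The starting point is $(t,h,w,u)=(0,-4,-1,0)$, where $\omega=2$. The ball of radius $r$ about $(0,1,5/4,0)$ is feasible, so the condition is at most $6/r$.

**LEMMA 5.3.** *For every ordering, $T\le C(M'+4)$ with an absolute constant $C$. If $i_0\ge M'+36$, then for every ordering ART3$^{++}(i_0)$ reaches a point with $u=e$, after which the four added constraints are never violated. If the ordering ends with $D,K$, then the third round starts at that point.*

PROOF. Corrections for the wedge and for $D$ preserve $\|(t,h,w)\|=\sqrt{17}$. As long as only they occur, each wedge correction lowers $\omega$ by at most $2\sqrt{17}\sin(\pi/64)<1/2$. A correction for $D$ replaces $\omega$ by $-\omega$.

ART3 makes at most two wedge corrections before its first check of $D$, and at most two between consecutive checks of $D$. By induction, $-1<\omega\le2$ and $u=0$ throughout. So $K$ and $G'$ are never violated. The corrections are those of ART3 on one fixed instance with three constraints, in one of six orderings. They end within an absolutely bounded number of cycles.

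During the first pass of ART3$^{++}(i_0)$ we have $1<\omega\le2$. So $D$, $K$ and all of $G'$ are dropped. By Lemma 2.1, the round ends after $M'+36$ steps at $(0,4,-1,0)$. The next two corrections are

$$(0,4,-1,0)\ \xrightarrow{\ D\ }\ (0,\tfrac85,\tfrac{19}5,0)\ \xrightarrow{\ K\ }\ (0,\tfrac{13}5,\tfrac95,e),$$

because in each case the indicated constraint is the only violated one.

Now $\omega=1$. Corrections for $G'$ leave $(t,h,w)$ unchanged and, by (2), keep $\|u\|\le1$. So the added constraints remain satisfied. If the ordering ends with $D,K$, then the second round drops $G'$ and the wedge, corrects $D$ and $K$, and then drops them. ∎

**THEOREM 5.4.** *For each $M\ge6$ there are $c$ and $C$ such that the following hold whenever $\kappa\ge C$ and $M+110\le i_0\le\infty$.*

*(i) There is an instance with $M$ hyperslabs in $\mathbb R^5$, of condition at most $\kappa$, for which $T\le C$ and $T_{i_0}\ge c\kappa^2$ in every ordering.*

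*(ii) If $M\ge11$, then there is an instance with $M$ hyperslabs in $\mathbb R^{10}$, of condition at most $\kappa$, for which $T\le C$ in every ordering and*

$$T_{i_0}\ge c\,\kappa^2\min(i_0,\kappa^2)$$

*in some ordering. For ART3$^+$ this lower bound is $c\kappa^4$.*

PROOF. In both parts we add to $G'$ hyperslabs that are too wide ever to be violated, until $M'=M-4$.

For (i), apply Lemmas 5.3 and 2.2 with $G'=P(6/\kappa)$ and $e=(1,0)$.

For (ii), take the system of Lemma 5.2 with $m=M-7$ and $\theta=2400/\kappa$. Translate and scale it so that the center of its feasible ball is the origin and its starting point is a unit vector $e$. The corrections commute with this change of variables, and we can take $r=\theta/400$. Attach the gate, placing its constraints last and ending with $D,K$. From the third round on, the run is the one described in Lemma 5.2. ∎

For ART3$^+$, the bound in (ii) can be made to hold for almost all orderings. Take $n$ copies of the instance with $M=11$ in disjoint sets of variables. The condition is at most $\sqrt n\,\kappa$, and $T\le Cn$ in every ordering. A round on the product restricts to a round on each copy. Hence $T_\infty\ge c\kappa^4$ for all but a fraction $(1-1/11!)^n$ of the orderings.

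### 5.4 Sharpness of the Exponents

It remains to see that no example can be essentially worse. A *window* is a block of consecutive steps that checks every constraint. The convex combination in the next proof is a device of [Gubin et al. 1967].

**LEMMA 5.5.** *On an instance of condition at most $\kappa$, where $\kappa\ge2$, a run under any control has at most $W=36M\kappa^2\log_2\kappa$ disjoint windows that start at infeasible points.*

PROOF. It suffices to treat a finite initial part of the run. Continue that part cyclically until it reaches a feasible point $x^*$. Scale so that $B(z,1)$ is feasible and $\|x^k-z\|\le\kappa$. Put $d_k=\|x^k-x^*\|$, and let $\ell_k$ be the total length of the corrections from step $k$ on. Summing (2) with $y=z$ gives

$$\ell_k\le\tfrac12\bigl(\|x^k-z\|^2-\|x^*-z\|^2\bigr)\le\kappa d_k. \tag{9}$$

Let $x^k$ be infeasible, and let $\nu$ be its largest distance from a hyperslab. Put $y=(x^k+\nu z)/(1+\nu)$. If $p$ is the point of a hyperslab nearest to $x^k$, then $y$ is a convex combination of $p$ and $z+(x^k-p)/\nu\in B(z,1)$. So $y$ is feasible.

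We have $\|x^*-y\|\le\|x^k-y\|\le\kappa\nu$, and therefore $d_k\le2\kappa\nu$. A window starting at $x^k$ visits every hyperslab, so its corrections have total length at least $d_k/(2\kappa)$. By (9), for any $\Delta>0$, at most $4\kappa^2$ of the windows start with $d_k\in(\Delta/2,\Delta]$.

We next locate the positive values of $d_k$. A projection has length greater than 2. If one occurs from step $k$ on, then (9) gives $2/\kappa\le d_k\le2\kappa$.

Otherwise, let $s$ be the largest distance from $x^*$ to a bounding hyperplane that is used from step $k$ on. That hyperplane separates some $x^j$, with $j\ge k$, from $x^*$. So $s\le d_j\le d_k$. Summing (2) with $y=x^*$ gives $d_k^2\le2s\ell_k\le2s\kappa d_k$. Thus $s\le d_k\le2\kappa s$.

There are at most $2M$ possible values of $s$. So the positive $d_k$ lie in at most $2M+1$ intervals, each having endpoints in ratio at most $\kappa^2$. Each such interval is covered by at most $3\log_2\kappa$ intervals of the form $(\Delta/2,\Delta]$. Finally, $4\kappa^2\cdot3\log_2\kappa\cdot(2M+1)\le W$. ∎

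**COROLLARY 5.6.** *Fix $M\ge11$ and $N\ge10$. There are $c$ and $C$ such that, for $\kappa\ge C$ and $M<i_0\le\infty$,*

$$c\,\kappa^2\le\sup\frac{T}{T_{i_0}}\le C\kappa^2\log\kappa,$$

$$c\,\kappa^2\min(i_0,\kappa^2)\le\sup\frac{T_{i_0}}{T}\le C\kappa^2\min(i_0,\kappa^2)\log^2\kappa .$$

*The suprema are over all orderings and all instances with $M$ hyperslabs in $\mathbb R^N$, condition at most $\kappa$ and an infeasible starting point.*

PROOF. Cycles and rounds are windows. Hence $T\le MW$, and at most $W$ rounds start at infeasible points.

Within a round, consider the passes through a fixed list that drop nothing. They are consecutive windows for the subsystem formed by that list, and they start at points infeasible for it. That subsystem, started at the current iterate, also has condition at most $\kappa$. So a round has at most $M(W+1)$ passes, and

$$T_{i_0}\le W\min\bigl(i_0+1,\ M^2(W+1)\bigr).$$

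This gives both upper bounds.

The first lower bound follows from Theorem 4.1(ii) and Lemma 4.2. The second follows from Theorem 5.4(ii), with unused variables added, if $i_0\ge M+110$. For smaller $i_0$ it follows from Theorem 4.1(i) and Lemma 4.2. ∎

## 6. CONCLUSIONS

The cutoff in the second transformation of Chen and Herman matters for both of their example algorithms. For MCSP with $\varepsilon_k=\exp(-k^\tau)$ and $0<\tau<1$, the cutoff is needed for finite convergence exactly when $\tau\ge1/2$. For ART3 with a fixed number $M\ge11$ of constraints, a fixed cutoff keeps the worst case at order $\kappa^2$, while removing it raises the worst case to order $\kappa^4$, in both cases up to logarithmic factors.

No cutoff keeps the transformed algorithm within a constant factor of ART3 on every instance, and neither does any other control rule that skips in the sense of Section 4. That result does not cover rules that also use the margins by which constraints are satisfied.

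Our examples are worst-case constructions and do not conflict with the speedups observed in applications. We have not determined the dependence on $M$, whether the logarithmic factors are needed, or whether a single instance can force order $\kappa^4$ steps in every ordering.
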